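# On the Unconditional Hardness of Training Deep Neural Networks Discretely

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *discrete neural network training* (D-NNT), each parameter is chosen from a given finite set, and the goal is to bring the training loss below a threshold. Doron-Arad (2025) placed D-NNT on deep networks outside NP under two unproven hypotheses. Subsequent work obtained #P-hardness for a related problem with a bit-extraction loss.

We prove that D-NNT is not in NP, with no hypothesis, and determine its complexity: it is complete for doubly exponential time. This holds for networks of width one with weights in $\{-1,0,1\}$, two scalar data points, the squared loss, and one activation arbitrarily close to ReLU. With four monotone closed-form activations, we prove NEXP-hardness. With squared ReLU and either rounding or sine, approximating the optimal squared loss is PSPACE-complete. Under randomized reductions, PSPACE-hardness extends to fully connected networks of constant width in which every parameter is trainable.

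## 1 Introduction

Training a shallow network is NP-hard (Blum and Rivest 1988). When the parameters come from finite sets, it is also in NP, since one can guess the parameters and evaluate the network. This argument fails for deep networks, whose intermediate values may be too long to write down.

The main theorem of Doron-Arad (2025) states that D-NNT $\notin$ NP, even in dimension one with weights in $\{-1,0,1\}$. It assumes both the Constructive Univariate Radical Conjecture and NP $\not\subseteq$ BPP, and it uses activations and a loss designed for the reduction. We address three questions. (i) Can the assumptions be removed, and what is the exact complexity of the problem? (ii) Does hardness persist for standard activations, the squared loss, and approximate solutions? (iii) Does it persist when the network is fully connected and all its parameters are trainable?

### 1.1 Discrete Neural Network Training (D-NNT)

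**Input:** An instance $I$ consists of a directed acyclic graph with a source $s$ and output vertices, an activation $\sigma^v$ for each vertex $v\ne s$, rational data points $(x_i,y_i)$, and a rational threshold $\gamma$. Each edge $e$ has explicitly listed finite sets $W_e,B_e$ of rational weights and biases. The instance is *restricted* if all these sets are singletons. Its *depth* is the length of a longest path.

**The Model:** Parameters $\theta=(w_e,b_e)_e$ determine the values
$$z^s=x,\qquad z^v=\sigma^v\Big(\sum_{e=(u,v)}(w_ez^u+b_e)\Big).$$
The values at the output vertices form $f_\theta(x)$.

**Objective:** Decide whether some allowed $\theta$ satisfies $\sum_i\mathcal L(f_\theta(x_i),y_i)\le\gamma$.

For a fixed finite set $\Sigma$, we write D-NNT$(\Sigma)$ when hidden vertices use activations from $\Sigma$ and output vertices use $\Sigma$ or the identity. The loss $\mathcal L$ is the squared loss unless stated otherwise. A function is *polynomial-time* if it maps rationals to rationals and is computed exactly in time polynomial in the length of its argument. All our hard instances have input and output dimension one.

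### 1.2 Our Results

**Unconditional Hardness.** The first theorem answers question (i).

**Theorem 1.1.** *For every finite set $\Sigma$ of polynomial-time activations and every polynomial-time loss, D-NNT$(\Sigma)$ is in 2-EXP.*

*For every $\varepsilon\in(0,1)$, there is a polynomial-time, $1$-Lipschitz activation $\sigma$, equal to ReLU outside $(-\varepsilon,0)$, such that D-NNT$(\{\sigma\})$ is 2-EXP-complete. Hardness holds when the network is a path, there are two data points, and $W_e=\{-1,0,1\}$ and $B_e=\{0\}$ for every edge. In particular, D-NNT is not in EXP, and hence not in NP.*

The activation in Theorem 1.1 simulates a Turing machine. An unconditional bound is also possible with closed-form activations. Define the nondecreasing polynomial-time functions
$$\operatorname{sq}(y)=\max\{0,y\}^2,\qquad \operatorname{rd}(y)=\lfloor y+\tfrac12\rfloor,\qquad \operatorname{ss}(y)=\frac{y}{1+|y|},$$
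and $\lambda(y)=y^{\lfloor\log_2y\rfloor}$ for $y\ge1$, with $\lambda(y)=1$ for $y<1$. The first three are squared ReLU, rounding, and softsign.

**Theorem 1.2.** *D-NNT$(\{\operatorname{sq},\operatorname{rd},\operatorname{ss},\lambda\})$ is NEXP-hard, and hence not in NP. This holds for restricted instances with constant width, one data point, weights in $\{-1,0,1\}$, and loss promised to be $0$ or $1$.*

**Standard Activations.** The next theorem answers question (ii). Squared ReLU is used in language models (So et al. 2021), sine in implicit representations (Sitzmann et al. 2020), and rounding in quantization.

**Theorem 1.3.** *D-NNT$(\{\operatorname{sq},\operatorname{rd}\})$ is PSPACE-complete. For both $\Sigma=\{\operatorname{sq},\operatorname{rd}\}$ and $\Sigma=\{\operatorname{sq},\sin\}$, it is PSPACE-complete to distinguish optimal loss at most $\gamma$ from optimal loss at least $\gamma+\frac12$. Hardness holds for restricted instances with constant width, one data point, and weights in $\{-1,0,1\}$.*

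For question (iii), let $\mathcal F_\Sigma(k,L)$ be the following architecture. It has a source, $L$ hidden layers, and one linear output vertex. Each hidden layer has $k$ neurons for each activation in $\Sigma$. Consecutive layers are fully connected, and every edge has $W_e=\{-1,0,1\}$ and $B_e=\{-\frac14,0,\frac14\}$.

**Theorem 1.4.** *Let $\Sigma$ be $\{\operatorname{sq},\operatorname{rd}\}$ or $\{\operatorname{sq},\sin\}$. There is a constant $k$ such that, for every integer $C\ge1$ and rational $\varepsilon\in(0,\frac18)$, the following promise problem is PSPACE-hard under randomized polynomial-time Turing reductions. Given $\mathcal F_\Sigma(k,L)$, with $S$ vertices, and a dataset with integer inputs and labels in $\{0,1\}$, distinguish these cases:*

- *YES: some parameter choice for $\mathcal F_\Sigma(k,L)$ has mean squared error at most $\varepsilon$.*
- *NO: every network over $\Sigma$ with at most $S^C$ vertices and parameters of at most $S^C$ bits has mean squared error at least $\frac14-\varepsilon$.*

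The constant prediction $\frac12$ has error exactly $\frac14$. It is therefore PSPACE-hard to distinguish a nearly perfect fit from the case where even much larger networks barely improve on a constant.

### 1.3 Discussion

**Dependence on Depth:** For polynomial-time activations and losses, constant-depth instances are in NP. Section 3 shows that depth $O(\log|I|)$ keeps the problem in EXP, whereas depth $O(\log^2|I|)$ can take it outside EXP.

**Activation Functions:** Theorems 1.1 and 1.2 each use an activation that can square the length of a number. If every activation increases lengths by at most a constant factor, then D-NNT is in EXP (Lemma 3.1). Excluding such a problem from NP would prove NP $\ne$ EXP.

Neither activation can be dropped from $\{\operatorname{sq},\operatorname{rd}\}$ in Theorem 1.3, unless PSPACE equals the counting hierarchy. With rounding alone, all values have polynomial length, so the problem is in NP. With squared ReLU alone, evaluation needs only arithmetic and sign tests, so the problem is in the counting hierarchy (Allender et al. 2009).

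**Limitations:** These are worst-case results about exact arithmetic, and they do not apply to fixed-precision implementations. The loss gap in Theorem 1.1 is extremely small, although the other three theorems have constant gaps. We do not determine the complexity for sigmoid or GELU networks.

### 1.4 Previous Work

Doron-Arad (2025) reduces PosSLP, the sign problem for straight-line programs, to restricted D-NNT, and then applies a conditional bound of Bürgisser and Jindal (2024). That argument concerns the verifier that checks a parameter vector. Theorems 1.1 and 1.2 exclude every polynomial-time verifier.

The closest later work is by Doron-Arad and Mossel (2026). For training with rational parameters of polynomial length, they prove #P-hardness for every nonlinear polynomial activation, and NP-completeness for piecewise-linear activations. Their #P-hardness uses a loss that extracts a bit, and it excludes membership in NP provided the polynomial hierarchy does not collapse. For the hinge loss, they obtain a weaker bound based on PosSLP. Theorem 1.3 uses a second activation and reaches PSPACE with the squared loss.

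Several of our tools come from other settings.

- Bertoni, Mauri, and Sabadini (1985) showed that unit-cost arithmetic with integer division captures PSPACE. Lemma 5.1 adapts their approach to few registers and inexact division.
- Multiplication and shifts give parallel machines the power of NEXP (Trahan, Loui, and Ramachandran 1992). A function similar to $\lambda$ appears in the function bases of Volkov (2007).
- Specially constructed activations are familiar in approximation theory (Maiorov and Pinkus 1999). Graça, Campagnolo, and Buescu (2005) use sine to contract rounding errors.
- Theorem 1.4 follows the bootstrapping method of Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007), which Allender et al. (2006) applied to compression problems. It also uses the passage from refutation to learning of Vadhan (2017).

**Organization:** Section 2 introduces two tools. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 gives the lower bounds of Theorems 1.3 and 1.4, and Section 6 gives the upper bounds of Theorem 1.3.

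## 2 Preliminaries

**Notations.** Logarithms are in base $2$, and $|I|$ is the encoding length of $I$. For a polynomial $P$, we write $\|P\|$ for the sum of the absolute values of its coefficients.

**Complexity.** EXP and 2-EXP denote deterministic time $2^{\operatorname{poly}(n)}$ and $2^{2^{\operatorname{poly}(n)}}$. NEXP denotes nondeterministic time $2^{\operatorname{poly}(n)}$. The deterministic time hierarchy theorem gives EXP $\ne$ 2-EXP, and the nondeterministic one gives NP $\ne$ NEXP (Seiferas, Fischer, and Meyer 1978). Reductions are deterministic polynomial-time many-one reductions, except in Theorem 1.4.

**Programs.** We describe most of our networks by programs.

**Definition 2.1.** Let $\operatorname{sq}\in\Sigma$. A *program over $\Sigma$* has real registers. Initially the first holds the input $x$ and the others hold $0$. It executes a fixed list of instructions, each assigning to one register a value of the form
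$$1,\quad R,\quad R\pm R',\quad R/2,\quad R^2,\quad \varphi(R).$$
Here $R,R'$ are distinct registers and $\varphi\in\Sigma\setminus\{\operatorname{sq}\}$. The output is the final value of the first register.

Multiplication takes $O(1)$ instructions and spare registers, since $ab=((a+b)^2-a^2-b^2)/2$.

**Lemma 2.2.** *Given a program over $\Sigma$ with $r$ registers and at most $L$ instructions, one can find in time $\operatorname{poly}(r,L)$ a parameter choice for $\mathcal F_\Sigma(16r,L)$ that computes the same function.*

*Proof.* Pad the program to length $L$ with copy instructions. We maintain the following invariant. After $i$ instructions, each register is a $\{-1,0,1\}$-combination of values in layer $i$, and different registers use disjoint sets of vertices. This holds for layer $0$, which is the source.

Let $y$ be $0$, a register, or a sum or difference of two distinct registers. By the invariant, a neuron in the next layer can receive $\pm y+b$ for any $b\in\{-\frac14,0,\frac14\}$. Now use the identities
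$$w^2=\operatorname{sq}(w)+\operatorname{sq}(-w),\qquad y=(y+\tfrac14)^2-(y-\tfrac14)^2,$$
$$y/2=(y+\tfrac14)^2-y^2-\operatorname{sq}(\tfrac14),\qquad 1=16\operatorname{sq}(\tfrac14).$$
They express each of $1,y,y/2,y^2$ as a signed sum of at most $16$ neurons of the next layer. The value $\varphi(y)$ needs one neuron. Give each register, changed or unchanged, its own neurons, and set unused parameters to zero. This preserves the invariant. The output vertex reads the first register. ∎

The second tool recovers the value of a polynomial at a small point from its value at a large point.

**Lemma 2.3.** *Let $F\in\mathbb Z[z]$, and let $Z\ge81$ and $0\le c\le\sqrt Z$ be integers with $|F(c)|\le\sqrt Z$. Then $F(Z)/(Z-c)$ is within $\frac18$ of an integer, and*
$$F(c)=F(Z)-(Z-c)\operatorname{rd}\Big(\frac{F(Z)}{Z-c}\Big).$$

*Proof.* The number $(F(Z)-F(c))/(Z-c)$ is an integer. Its distance from $F(Z)/(Z-c)$ is at most $\sqrt Z/(Z-\sqrt Z)\le\frac18$. ∎

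## 3 Proof of Theorem 1.1

We begin with the upper bound.

**Lemma 3.1.** *Fix finitely many polynomial-time activations and a polynomial-time loss. An instance of depth $L$ can be decided in time $2^{O(|I|)}\,|I|^{2^{O(L)}}$. If every activation increases lengths by at most a constant factor, the problem is in EXP.*

*Proof.* There are at most $2^{|I|}$ parameter choices. For each one, evaluate the network and the loss exactly.

Suppose the predecessors of a vertex have values of length at most $b\ge|I|$. The argument of its activation has length $O(|I|b)$. Its value is therefore computed in time, and has length, at most $b^c$ for a constant $c$. All lengths are thus at most $|I|^{c^L}$, which gives the first claim. Under the additional assumption, lengths grow by a factor $O(|I|)$ per level and remain at most $2^{\operatorname{poly}(|I|)}$. ∎

For the lower bound, we encode a machine input and a time budget in one small negative number. A neuron returns zero if the machine accepts within the budget. Otherwise it squares the budget.

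Fix a universal Turing machine $U$ with polynomial overhead, whose inputs are nonnegative integers in binary. For $m\ge1$ and $0\le a<2^m$, define
$$t(m,a)=2^{-m}+a\,4^{-m}\in[2^{-m},2^{1-m}).$$
Fix $m_0\ge5$ with $2^{1-m_0}\le\varepsilon$.

**Lemma 3.2.** *There is a polynomial-time, $1$-Lipschitz function $\sigma$ that equals ReLU outside $(-\varepsilon,0)$, takes values in $[-\varepsilon,0]$ on that interval, and satisfies, for $m\ge m_0$ and $0\le a<2^m$,*
$$\sigma(-t(m,a))=\begin{cases}0&\text{if $U$ accepts $a$ within $m$ steps,}\\-t(m^2,a)&\text{otherwise.}\end{cases}$$

*Proof.* The points $t(m,a)$ and the point $1$ divide $(0,1]$ into intervals. The interval with left endpoint $t(m,a)$ has length $4^{-m}$. Its right endpoint is $t(m,a+1)$, $t(m-1,0)$, or $1$.

Set $g(t(m,a))=0$ if $m<m_0$ or if $U$ accepts $a$ within $m$ steps. Otherwise set $g(t(m,a))=t(m^2,a)$. Set $g=0$ outside $(0,1)$, and interpolate linearly on each interval.

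The function $g$ vanishes on intervals with $m<m_0$. On an interval with $m\ge m_0$, both endpoint values lie in $[0,2^{1-(m-1)^2}]$. The absolute slope is therefore at most
$$4^m\,2^{1-(m-1)^2}=2^{4m-m^2}\le2^{-m}\le\varepsilon.$$
Also $g(t)\to0$ as $t\downarrow0$. Hence $g$ is $\varepsilon$-Lipschitz, vanishes outside $(0,\varepsilon)$, and takes values in $[0,\varepsilon]$.

A rational $t\in(0,1)$ of length $b$ lies in an interval with $m=O(b)$. Computing $g(t)$ requires finding that interval, running $U$ twice for at most $m$ steps, and doing arithmetic on $O(b^2)$-bit numbers. This takes polynomial time. The function $\sigma(y)=\max\{0,y\}-g(-y)$ has all the stated properties. ∎

**Lemma 3.3.** *Let $m\ge m_0$ and $0\le a<2^m$. Consider a path with $L\ge1$ edges, activation $\sigma$ at every non-source vertex, $W_e=\{-1,0,1\}$, and $B_e=\{0\}$. It can fit the points $(1,1)$ and $(-t(m,a),0)$ with zero loss if and only if $U$ accepts $a$ within $m^{2^{L-1}}$ steps.*

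*Proof.* On input $1$, every value lies in $(-1,1]$. Moreover, $\sigma(y)=1$ exactly when $y=1$. Thus a vertex has value $1$ exactly when its predecessor has value $1$ and its incoming weight is $1$. The first point is therefore fitted exactly when all weights are $1$.

With these weights, consider the second point. By Lemma 3.2, the identity $\sigma(0)=0$, and induction, the $i$-th neuron has value $0$ if $U$ accepts $a$ within $m^{2^{i-1}}$ steps. Otherwise its value is $-t(m^{2^i},a)\ne0$. Take $i=L$. ∎

**Proof of Theorem 1.1:** Membership in 2-EXP follows from Lemma 3.1.

Let a machine $M$ decide a language in time $2^{2^{p(n)}}$, where $p(n)\ge\log n$ is polynomially bounded and computable in time $\operatorname{poly}(n)$. Given a string $u$ of length $n$, let the integer $a$ encode $(M,u)$ for $U$. Let $m$ be the larger of $m_0$ and the length of $a$. Since $U$ has polynomial overhead, it halts on $a$ within $2^{2^{L-1}}\le m^{2^{L-1}}$ steps for $L=p(n)+O(1)$.

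The instance of Lemma 3.3, with $\gamma=0$, can be constructed in polynomial time. It is a YES instance exactly when $M$ accepts $u$. This proves 2-EXP-hardness. Since NP $\subseteq$ EXP $\ne$ 2-EXP, the last assertion follows. ∎

The same reduction gives the depth claim of Section 1.3. With $p(n)=\lceil\log n\rceil^2$, the time hierarchy theorem provides a language outside EXP, and the resulting instances have depth $O(\log^2|I|)$. Lemma 3.1 covers depth $O(\log|I|)$.

## 4 Proof of Theorem 1.2

We reduce from tiling a square of exponential side. The number of tilings is one coefficient of a product of exponentially many polynomials. We evaluate this product by repeatedly doubling the number of factors.

A *tile* has a color on each of its four sides, and may not be rotated. In a tiling, adjacent sides must have equal colors.

**Theorem 4.1** (van Emde Boas 1997; in this form, Schwarzentruber 2019, Theorem 3). *The following problem is NEXP-complete. Given $n$ in unary, a set $\mathcal T$ of tiles, and $\tau_0\in\mathcal T$, decide whether the $2^n\times2^n$ square has a tiling with white boundary and with $\tau_0$ in its top-left cell.*

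In this section, programs are over $\{\operatorname{sq},\operatorname{rd},\operatorname{ss},\lambda\}$. They can divide by any $y\ge1$, because $1/y=1-\operatorname{ss}(y-1)$. They can also compute very large powers.

**Lemma 4.2.** *Given $h\ge0$ in binary, one can construct in polynomial time a program with $O(1)$ registers that maps $z$ to $z^{2^h}$ for every $z\in\{1,2,4,8,\dots\}$.*

*Proof.* For integers $m\ge0$, we have $\lambda(2^m)=2^{m^2}$. The numbers $G_j=2^{2^j}$ therefore satisfy $G_0=2$, $G_{j+1}=G_j^2$, and $G_{2j}=\lambda(G_j)$. Following the binary expansion of $j$ computes $G_j$ with $O(\log(j+2))$ instructions.

The case $h=0$ is trivial. For $h\ge1$ and $z=2^m$,
$$\frac{\lambda(zG_{h-1})}{\lambda(z)\lambda(G_{h-1})}=2^{(m+2^{h-1})^2-m^2-4^{h-1}}=z^{2^h}.\qquad∎$$

Fix a tiling instance with $n\ge1$, and put $N=2^n$. Number the colors consecutively, with white as $0$ and the number $1$ skipped. We may assume that the left side of $\tau_0$ is white. Add to $\mathcal T$ a copy of $\tau_0$ whose left color is $1$.

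Call a tiling *valid* if the left side of the top-left cell has color $1$ and the rest of the boundary has color $0$. In a valid tiling, the new tile occupies the top-left cell. It occurs nowhere else, since no right side has color $1$. Thus a valid tiling exists exactly when the original instance is a YES instance.

Let $b$ be the least power of two exceeding $|\mathcal T|$ and every color. Define
$$c_\tau=\operatorname{left}(\tau)+b\operatorname{top}(\tau)-b^2\operatorname{right}(\tau)-b^{4N+1}\operatorname{bottom}(\tau).$$
With $E=b^{4N+2}$, we have $|c_\tau|\le E$. Hence $g(z)=\sum_{\tau\in\mathcal T}z^{E+c_\tau}$ is a polynomial.

Index the cell in column $i$ and row $j$ by $p=i+2Nj$, where $0\le i,j<N$ and rows are counted from the top. With $p$ ranging over the cells, set
$$F(z)=\prod_p g\big(z^{b^{2p}}\big),\qquad e=1+E\sum_p b^{2p}.$$

**Lemma 4.3.** *The coefficient of $z^e$ in $F$ is the number of valid tilings.*

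*Proof.* The coefficient counts assignments $p\mapsto\tau_p$ with
$$\sum_p b^{2p}c_{\tau_p}-1=0.\tag{1}$$
The left, top, right, and bottom sides of cell $p$ contribute to the powers of $b$ with exponents
$$2p,\qquad 2p+1,\qquad 2(p+1),\qquad 2(p+2N)+1.$$
Since consecutive rows are offset by $2N>N$, two sides have the same exponent exactly when they lie on the same grid edge.

The left side of (1) thus has one term for each grid edge. For an interior edge, the coefficient is the difference of the two colors on it. For a boundary edge, it is the color up to sign, except that $1$ is subtracted on the left edge of cell $0$.

All these coefficients have absolute value below $b$. If some are nonzero, the lowest nonzero one is not divisible by $b$, so the sum is nonzero. Hence (1) holds exactly when all coefficients vanish, which means that the assignment is a valid tiling. ∎

**Proof of Theorem 1.2:** Let $s_1,\dots,s_{2n}$ be the numbers $1,2,\dots,N/2$ and $2N,4N,\dots,N^2$, each list running through powers of two. Their subset sums are the cell indices, each occurring once. Put $A_i=b^{2s_i}$ and define
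$$F_0=g,\qquad F_i(z)=F_{i-1}(z)\,F_{i-1}(z^{A_i}).$$
Then $F_{2n}=F$ and $e=1+E\prod_i(1+A_i)$.

Let $D=b^{8N^2}$. Every cell index is below $2N^2$, so
$$A_i\le D,\qquad \deg F_i\le2Eb^{4N^2}\le D,\qquad \|F_i\|\le|\mathcal T|^{N^2}\le D.$$
Set $K=4D^2$ and $Z_i=2^{K^{2n+1-i}}$ for $0\le i\le2n$. Thus $Z_{i-1}=Z_i^K$.

Each of $b,b^2,b^{4N+1},E,A_i$, and $K^{2n+1-i}$ has the form $2^h$, where $h$ can be written in binary in polynomial time. By Lemma 4.2, a program of polynomial length can raise a power of two to any of these exponents. In particular, it can compute any $Z_i$.

Our program computes $v_i=F_i(Z_i)$ for $i=0,\dots,2n$. It obtains $v_0$ by adding the terms of $g(Z_0)$ one at a time. Each term is a quotient of two products of polynomially many available powers of $Z_0$.

For $i\ge1$, let $c$ be $Z_i$ or $Z_i^{A_i}$. Then $c\le Z_i^D\le\sqrt{Z_{i-1}}$, and
$$0\le F_{i-1}(c)\le DZ_i^{D^2}\le Z_i^{2D^2}=\sqrt{Z_{i-1}}.$$
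Lemma 2.3 therefore recovers both values $F_{i-1}(c)$ from $v_{i-1}$. Their product is $v_i$.

Write $F(z)=\sum_j a_jz^j$, $Z=Z_{2n}$, and $v=v_{2n}$. The coefficients are nonnegative and sum to at most $D<Z/2$. Consequently $\operatorname{rd}(v/Z^h)=\sum_{j\ge h}a_jZ^{j-h}$ for every $h\ge0$, and
$$a_e=\operatorname{rd}(v/Z^e)-Z\operatorname{rd}(v/Z^{e+1}).$$
To compute $Z^e$, start from $y=Z^E$, apply $y\leftarrow y\cdot y^{A_i}$ for each $i$, and multiply by $Z$. Finally, output $\operatorname{rd}(\operatorname{ss}(a_e))$. This is $1$ if $a_e\ge1$ and $0$ if $a_e=0$.

The program has polynomial length. It uses $O(1)$ registers, since only $v_i$ is carried between rounds. Apply Lemma 2.2 and shrink each parameter set to the chosen value. Use the data point $(0,1)$ and $\gamma=0$. By Lemma 4.3, the loss is $0$ if a valid tiling exists and $1$ otherwise. The theorem follows from Theorem 4.1 and NP $\ne$ NEXP. ∎

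## 5 Lower Bounds for Standard Activations

We first evaluate quantified Boolean formulas using squaring and rounding. We then replace rounding by sine.

Consider a formula
$$\Psi(u)=Q_1y_1\cdots Q_ny_n\ \psi(u,y),$$
where $\psi$ is a 3-CNF formula with $m\ge1$ clauses and $u$ consists of $d\ge0$ free variables. We identify $u$ with the binary digits of an integer $0\le x<2^d$. For $d=0$, deciding truth is PSPACE-complete. Moreover, the length-$d$ part of any PSPACE language is defined by such a formula of size $\operatorname{poly}(d)$ (Stockmeyer and Meyer 1973).

A program has *margin* $\mu$ on an input if every argument of $\operatorname{rd}$ is at distance at least $\mu$ from $\mathbb Z+\frac12$.

**Lemma 5.1.** *Given $\Psi$, one can construct in polynomial time a program over $\{\operatorname{sq},\operatorname{rd}\}$ with $O(1)$ registers that, on every integer $0\le x<2^d$, outputs $\Psi(x)\in\{0,1\}$ and has margin $2^{-d-2}$.*

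*Proof.* For $0\le j\le d$,
$$\lfloor x/2^j\rfloor=\operatorname{rd}\big((x+\tfrac12)/2^j-\tfrac12\big),$$
and the argument is at distance at least $2^{-j-1}$ from $\mathbb Z+\frac12$. The program can therefore compute any bit $\lfloor x/2^j\rfloor-2\lfloor x/2^{j+1}\rfloor$ of $x$.

Fix $x$ and substitute its bits into $\psi$. Reading a negated variable $y_i$ as $1-y_i$, define
$$P_n(y)=\prod_{\text{clauses }\kappa}\Big(1-\prod_{\text{literals }l\in\kappa}(1-l)\Big).$$
Given $P_i$, let $\alpha$ and $\beta$ be its restrictions to $y_i=0$ and $y_i=1$. Define
$$P_{i-1}=\begin{cases}\alpha\beta&\text{if }Q_i=\forall,\\ \alpha+\beta-\alpha\beta&\text{if }Q_i=\exists.\end{cases}\tag{2}$$
On Boolean points these are the usual logical operations, so $P_0=\Psi(x)$.

We have $\deg P_n\le3m$ and $1+\|P_n\|\le1+9^m\le16^m$. Each application of (2) at most doubles the degree and at most squares $1+\|P_i\|$. With $D=4m2^n$, every $P_i$ thus has degree at most $D$ and norm at most $2^D$.

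Let $K$ be the least power of two with $K\ge4D$, and put $X_i=2^{K^i}$ for $i\ge0$. Both $X_i$ and $X_i^{-1}$ can be computed with $i\log K$ squarings, starting from $2$ and $\frac12$.

The program computes $v_i=P_i(X_1,\dots,X_i)$ for $i=n,\dots,0$. It obtains $v_n$ clause by clause, recomputing each literal when needed. For $i\ge1$, let $F(z)=P_i(X_1,\dots,X_{i-1},z)$, so that $F(X_i)=v_i$. For $c\in\{0,1\}$,
$$|F(c)|\le2^DX_{i-1}^D\le X_{i-1}^{2D}\le\sqrt{X_i}.$$
Lemma 2.3 expresses $F(0)$ and $F(1)$ in terms of $v_i$, and (2) then gives $v_{i-1}$.

It remains to perform the divisions in Lemma 2.3. For $c=0$, multiply by $X_i^{-1}$. For $c=1$, multiply by
$$X_i^{-1}\prod_{j=0}^{\log K-1}\big(1+X_i^{-2^j}\big)=\frac{1-X_i^{-K}}{X_i-1}.$$
Since $|v_i|\le X_i^{2D}$, the error in the quotient is at most $X_i^{2D-K}\le\frac18$. In both cases the argument of $\operatorname{rd}$ is within $\frac14$ of the correct integer. The rounding is therefore exact and has margin $\frac14$.

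The program has polynomial length because $\log K=O(n+\log m+1)$. Each step uses $O(1)$ registers. ∎

**Lemma 5.2.** *Let $\Pi$ be a program over $\{\operatorname{sq},\operatorname{rd}\}$ with $O(1)$ registers and at most $\ell$ instructions, where $\ell\ge2$. In time $\operatorname{poly}(\ell)$, one can construct a program over $\{\operatorname{sq},\sin\}$ with $O(1)$ registers whose output is within $2^{-\ell}$ of $\Pi(x)$ whenever $|x|\le2^\ell$ and $\Pi$ has margin $2^{-\ell}$ on $x$.*

*Proof.* An instruction at most squares any bound $B\ge2$ on the absolute values of the registers. All values of $\Pi$ are thus bounded by $H=2^{\ell2^\ell}$. Set $\delta=2^{-\ell-1}(4H)^{-\ell}$. Choose $J=O(\ell)$ so that $\eta=2^{-2^J}$ satisfies $5H\eta\le\delta$.

*Finding the nearest multiple of $2\pi$.* Let $\Phi(u)=u-\sin u$. We claim that an $O(\ell)$-fold iterate $\Phi^*$ satisfies, for every integer $j$,
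$$|u-2\pi j|\le\pi-2^{-\ell}\quad\Longrightarrow\quad|\Phi^*(u)-2\pi j|\le\eta.\tag{3}$$
The map $\Phi$ is odd and commutes with translation by $2\pi$, so we may assume $j=0$ and $u\ge0$. On $[0,\pi]$, we have $0\le\Phi(u)\le\min\{u,u^3/6\}$.

If $u=\pi-w$ with $0<w\le\pi/2$, then $\pi-\Phi(u)=w+\sin w\ge3w/2$. Hence $O(\ell)$ iterations bring $u$ into $[0,\pi/2]$. Two more bring it into $[0,\frac12]$, where $\Phi(u)\le u^2$. A further $J$ iterations give (3).

*Rounding.* Compute $p=\Phi^*(6)$, so that $|p-2\pi|\le\eta$. Starting from $\omega=\frac18$, apply $\omega\leftarrow\omega(2-p\omega)$ a total of $J$ times. Each application squares $1-p\omega$, which initially lies in $[0,\frac12]$. At the end, $|1-p\omega|\le\eta$ and $0<\omega\le1$.

Suppose $|y|\le2H$ and $y$ is at distance at least $2^{-\ell-1}$ from $\mathbb Z+\frac12$. For $j=\operatorname{rd}(y)$,
$$|py-2\pi j|\le\pi-\pi2^{-\ell}+2H\eta\le\pi-2^{-\ell}.$$
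By (3) and $|j|\le2H$,
$$|\omega\Phi^*(py)-j|\le|\Phi^*(py)-pj|+|j|\eta\le(1+2|j|)\eta\le\delta.\tag{4}$$

*Simulation.* Replace each instruction $\operatorname{rd}(y)$ by the computation of $\omega\Phi^*(py)$. We show by induction that, after $i$ instructions of $\Pi$, every register has error at most $(4H)^i\delta\le2^{-\ell-1}$.

An arithmetic instruction multiplies the error bound by at most $2H+1$. At a rounding instruction, the perturbed argument has the same nearest integer as the true argument, and it meets the conditions for (4). Its result thus has error at most $\delta$. This completes the induction. The new program has length $O(\ell^2)$. ∎

**Proof of the lower bounds in Theorem 1.3:** Given a formula $\Psi$ with $d=0$, apply Lemma 5.1. For sine, also apply Lemma 5.2. Convert the program by Lemma 2.2, and shrink each parameter set to the chosen value. Use the data point $(0,1)$ and $\gamma=\frac1{16}$.

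The output is within $\frac14$ of the truth value. The loss is therefore at most $\gamma$ if $\Psi$ is true, and at least $\frac9{16}=\gamma+\frac12$ otherwise. ∎

In Theorem 1.4, the reduction cannot prescribe any parameter. Instead, it uses an oracle for training to learn a PSPACE-complete function, one input length at a time. We need two known results.

**Theorem 5.3** (Trevisan and Vadhan 2007). *There are a PSPACE-complete function $f:\{0,1\}^*\to\{0,1\}$ and a polynomial $p$ with the following properties.*

1. *The value $f(x)$ is computable in polynomial time using an oracle for $f$ on shorter inputs.*
2. *Given an oracle that agrees with $f$ on all but a $1/p(d)$ fraction of $\{0,1\}^d$, a randomized polynomial-time algorithm computes $f(x)$ with probability at least $\frac23$, for every $x\in\{0,1\}^d$.*

**Theorem 5.4** (Schapire 1990). *Suppose that, for every distribution on $\{0,1\}^d$, an algorithm given random examples labeled by $f$ returns with probability $1-\delta$ a hypothesis of accuracy $\frac12+1/\operatorname{poly}(d)$, in time $\operatorname{poly}(d,1/\delta)$. Then accuracy $1-\alpha$ can be obtained with probability $1-\delta$ in time $\operatorname{poly}(d,1/\alpha,1/\delta)$.*

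Hypotheses here can be evaluated in polynomial time. The construction uses the learner and its hypotheses only as subroutines, so it holds relative to any oracle.

**Proof of Theorem 1.4:** Let $f$ be as in Theorem 5.3. By Lemmas 5.1, 5.2, and 2.2, there are an absolute constant $k$ and a polynomial $L(d)$ such that some parameter choice for $\mathcal F_\Sigma(k,L(d))$ approximates $f$ within $\sqrt\varepsilon$ on all of $\{0,1\}^d$.

Let $\mathcal O$ be any oracle that answers correctly on the promise. For length $d$, all our queries use this architecture. Every dataset labeled by $f$ is a YES instance.

*Random labels are rejected.* Fix $m$ inputs and give them independent uniform labels in $\{0,1\}$. Fix a network and clip its predictions to $[0,1]$, which cannot increase its loss. A prediction $c\in[0,1]$ has squared error in $[0,1]$, with mean $(c^2+(1-c)^2)/2\ge\frac14$. By Hoeffding's inequality, the mean squared error is below $\frac14-\varepsilon$ with probability at most $\exp(-2\varepsilon^2m)$.

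The NO condition involves only $2^{\operatorname{poly}(d)}$ networks. For a suitable $m=\operatorname{poly}(d)$, a union bound shows that the dataset is a NO instance with probability at least $\frac12$.

*A weak learner.* Draw $x_1,\dots,x_m$ independently from any distribution, and draw independent uniform bits $r_1,\dots,r_m$. Let $a_j$ be the probability that $\mathcal O$ accepts these inputs with the labels
$$f(x_1),\dots,f(x_j),r_{j+1},\dots,r_m.$$
Then $a_m=1$ and $a_0\le\frac12$.

Choose $j\in\{1,\dots,m\}$ uniformly, and define a hypothesis $h$ as follows. On input $x$, it queries $\mathcal O$ with $(x_i,f(x_i))$ in positions $i<j$, with $(x,r_j)$ in position $j$, and with $(x_i,r_i)$ in positions $i>j$. It returns $r_j$ if $\mathcal O$ accepts, and $1-r_j$ otherwise.

Fix $j$ and let $x$ be a fresh sample. Conditioned on $r_j=f(x)$, the acceptance probability is $a_j$. Conditioned on $r_j\ne f(x)$, it is $2a_{j-1}-a_j$. Hence $h(x)=f(x)$ with probability $\frac12+a_j-a_{j-1}$. Averaging over $j$, the expected accuracy is at least $\frac12+\frac1{2m}$.

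It follows that $h$ has accuracy at least $\frac12+\frac1{4m}$ with probability at least $\frac1{2m}$. Generate $\operatorname{poly}(m,\log(1/\delta))$ hypotheses, and select the best on a fresh sample of polynomial size. With probability $1-\delta$, it has accuracy at least $\frac12+\frac1{8m}$.

*Computing $f$.* To compute $f$ on an input of length $n$, proceed through $d=1,\dots,n$. The procedures built for shorter lengths, together with property 1 of Theorem 5.3, label uniform examples of length $d$. Theorem 5.4 then gives a hypothesis with error at most $1/p(d)$, except with probability $1/(10n)$. Property 2 and majority voting turn it into a procedure for length $d$ that errs with probability at most $2^{-n}$ on each call.

This procedure uses only stored examples and $\mathcal O$, and does not call the earlier procedures. The total running time is therefore polynomial. The total failure probability is at most $\frac1{10}+\operatorname{poly}(n)2^{-n}$. Thus PSPACE $\subseteq\mathrm{BPP}^{\mathcal O}$. ∎

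## 6 A Polynomial-Space Algorithm

We use two standard facts. First, iterated sums, iterated products, and quotients of integers are computable in logarithmic space (Hesse, Allender, and Barrington 2002). Second, suppose polynomially many transducers each use polynomial work space and act on strings of exponential length. Their composition also uses polynomial work space, because each intermediate bit can be recomputed when it is read.

**Proof of the upper bounds in Theorem 1.3:** Enumerate the parameter choices, reusing space. It suffices to evaluate the loss for one choice.

For $\{\operatorname{sq},\operatorname{rd}\}$, represent each value by an unreduced pair of integers. As in Lemma 3.1, all lengths are at most $2^{\operatorname{poly}(|I|)}$. Associate with each vertex, in topological order, a transducer that appends its values on the data points to the list of earlier values. By the first fact, it uses polynomial space. A final transducer compares the loss with $\gamma$. The second fact gives an exact polynomial-space algorithm.

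For $\{\operatorname{sq},\sin\}$, all values have magnitude at most $2^{2^{\operatorname{poly}(|I|)}}$. As long as errors are below $1$, each vertex, and the loss, amplifies them by a factor of the same form. There are at most $|I|$ vertices. Hence, for some $\mu=2^{\operatorname{poly}(|I|)}$, evaluating each sine within $2^{-\mu}$ and all other operations exactly determines the loss within $\frac18$.

To approximate $\sin y$ for a rational $y$ of length $b$, compute $O(b+\mu)$ bits of $\pi$ by Machin's series and reduce $y$ to $[-4,4]$. Then sum $O(\mu)$ terms of the Taylor series and truncate to $\mu+O(1)$ bits. By the first fact, this takes space polylogarithmic in $b+\mu$.

All intermediate lengths remain at most $2^{\operatorname{poly}(|I|)}$, so the same composition runs in polynomial space. Accept if some parameter choice has approximate loss at most $\gamma+\frac14$. ∎

## References

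- Allender, E.; Buhrman, H.; Koucký, M.; van Melkebeek, D.; and Ronneburger, D. 2006. Power from random strings. *SIAM J. Comput.* 35(6).
- Allender, E.; Bürgisser, P.; Kjeldgaard-Pedersen, J.; and Miltersen, P. B. 2009. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5).
- Bertoni, A.; Mauri, G.; and Sabadini, N. 1985. Simulations among classes of random access machines and equivalence among numbers succinctly represented. *Ann. Discrete Math.* 25.
- Blum, A.; and Rivest, R. 1988. Training a 3-node neural network is NP-complete. *NeurIPS*.
- Bürgisser, P.; and Jindal, G. 2024. On the hardness of PosSLP. *SODA*.
- Doron-Arad, I. 2025. On the hardness of training deep neural networks discretely. *AAAI*.
- Doron-Arad, I.; and Mossel, E. 2026. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017.
- Graça, D. S.; Campagnolo, M. L.; and Buescu, J. 2005. Robust simulations of Turing machines with analytic maps and flows. *CiE*.
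- Hesse, W.; Allender, E.; and Barrington, D. A. M. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65(4).
- Impagliazzo, R.; and Wigderson, A. 2001. Randomness vs time: Derandomization under a uniform assumption. *J. Comput. Syst. Sci.* 63(4).
- Maiorov, V.; and Pinkus, A. 1999. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25.
- Schapire, R. E. 1990. The strength of weak learnability. *Machine Learning* 5(2).
- Schwarzentruber, F. 2019. The complexity of tiling problems. arXiv:1907.00102.
- Seiferas, J. I.; Fischer, M. J.; and Meyer, A. R. 1978. Separating nondeterministic time complexity classes. *J. ACM* 25(1).
- Sitzmann, V.; et al. 2020. Implicit neural representations with periodic activation functions. *NeurIPS*.
- So, D. R.; et al. 2021. Primer: Searching for efficient transformers for language modeling. *NeurIPS*.
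- Stockmeyer, L. J.; and Meyer, A. R. 1973. Word problems requiring exponential time. *STOC*.
- Trahan, J. L.; Loui, M. C.; and Ramachandran, V. 1992. Multiplication, division, and shift instructions in parallel random access machines. *Theor. Comput. Sci.* 100(1).
- Trevisan, L.; and Vadhan, S. 2007. Pseudorandomness and average-case complexity via uniform reductions. *Comput. Complexity* 16(4).
- Vadhan, S. 2017. On learning vs. refutation. *COLT*.
- van Emde Boas, P. 1997. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*.
- Volkov, S. A. 2007. Generating some classes of recursive functions by superpositions of simple arithmetic functions. *Doklady Mathematics* 76.
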